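\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{Justified Representation in Sub-committee Approval Voting:\\
One Argument for IW-JR and Weak-SW-JR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sub-committee approval voting, the candidates are partitioned into
subsets and a prescribed number is elected from each. Aziz and Lee
proved that a greedy polynomial-time algorithm always finds a committee
satisfying both intra-wise justified representation (IW-JR) and weak
span-wise justified representation (weak-SW-JR). We give a simpler proof
of this theorem, for the same algorithm. Both axioms follow from one
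invariant: if the $n$ voters pay for the winners with suitably issued
coins, then $n$ coins remain for each vacant seat. With a modified
algorithm, the same argument yields the corresponding versions of
proportional justified representation.
\end{abstract}

\section{Introduction}

Justified representation (JR) asks that a sufficiently large group of
voters who agree on a candidate should not be shut out of an elected
committee. For a single committee it can be achieved
greedily~\cite{ABC}. Aziz and Lee~\cite{AL} considered committees made
up of several sub-committees, each with its own candidates and its own
number of seats. Representation can then be demanded within each
sub-committee (IW-JR) or in the committee as a whole. The second demand
cannot always be met, so they restricted it to groups that agree on a
candidate for every sub-committee (weak-SW-JR).

Their main theorem~\cite[Proposition~5]{AL} is that a greedy algorithm
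achieves IW-JR and weak-SW-JR together. Their proof, the only one we
know of, treats the two axioms separately. IW-JR follows by counting
represented voters. For weak-SW-JR, the proof sets aside the case in
which a sub-committee is already full, bounds the number of represented
voters under the worst overlap between sub-committees, bounds the number
of disjoint groups left over, and compares this bound with the number of
vacant seats by means of a lemma on ratios. The complication is that one
voter may be represented in many sub-committees, so the counts of
represented voters cannot be added.

We count money instead, because amounts spent in different
sub-committees can be added. Virtual money is an established tool in
committee voting, with roots in Phragm\'en's methods. Peters and
Skowron~\cite{PS} formalized it as priceability and showed that it
implies proportional justified representation (PJR). Brill and
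Peters~\cite{BP23,BP24} use payments to analyse greedy rules, and observe
that a full committee which the voters can afford leaves nobody
unrepresented. Our proof adapts these single-committee arguments.
Masa\v{r}\'ik, Pierczy\'nski and Skowron~\cite{MPS} study
proportionality, including payment-based rules, under constraints that
cover sub-committee quotas. Their axioms count representatives anywhere
in the outcome, whereas IW-JR asks for one in a specified sub-committee.

\paragraph{Contributions}
Firstly, we prove the theorem of Aziz and Lee in full
(Proposition~\ref{prop:main}). The theorem and the algorithm are theirs.
What we add is the bookkeeping: coins are earmarked for a sub-committee,
and the leftovers are later pooled. One argument then covers both
axioms, with no case distinction, no estimate of overlaps and no
auxiliary lemma. No outside result is used.

Secondly, we show that the argument extends to versions of PJR, a
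direction suggested in~\cite{AL}. These can be satisfied simultaneously
on any family of sets of sub-committees in which every two sets are
nested or disjoint (Proposition~\ref{prop:pjr}). The first result does
not depend on the second.

\section{Sub-committee Voting}

An instance of approval-based sub-committee voting (SCV) consists of:
\begin{itemize}
\item voters $N=\{1,\ldots,n\}$, where $n\ge1$;
\item a set $C$ of $m$ candidates, partitioned into $C_1,\ldots,C_\ell$;
\item integer quotas $1\le k_j\le |C_j|$, with sum $k$;
\item an approval ballot $A_i\subseteq C$ for each voter $i$.
\end{itemize}
Write $[\ell]=\{1,\ldots,\ell\}$. A \emph{committee} is a set
$W\subseteq C$ with $|W\cap C_j|=k_j$ for all $j\in[\ell]$. While $W$ is
being built, we say that $C_j$ has $k_j-|W\cap C_j|$ \emph{vacancies}.
For non-empty $J\subseteq[\ell]$, put
\[
C_J=\bigcup_{j\in J}C_j \qquad\text{and}\qquad k_J=\sum_{j\in J}k_j .
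\]
Voter $i$ is \emph{unrepresented in $J$} if
$A_i\cap W\cap C_J=\emptyset$. A \emph{common candidate} of a group
$X\subseteq N$ is a candidate approved by every voter in $X$.

\section{Justified Representation Within and Across Sub-committees}

We recall the two axioms from~\cite{AL}.

\begin{definition}[IW-JR]
A committee $W$ satisfies \emph{IW-JR} if, for each $j$, every group of
at least $n/k_j$ voters with a common candidate in $C_j$ contains a
voter who approves a member of $W\cap C_j$.
\end{definition}

\begin{definition}[Weak-SW-JR]
A committee $W$ satisfies \emph{weak-SW-JR} if every group of at least
$n/k$ voters with a common candidate in each of $C_1,\ldots,C_\ell$
contains a voter who approves a member of $W$.
\end{definition}

The two definitions have the same form. Say that a group $X$
\emph{blocks $J$} if it consists of at least $n/k_J$ voters, all
unrepresented in $J$, and has a common candidate in $C_j$ for every
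$j\in J$. Then IW-JR says that no group blocks a singleton $\{j\}$, and
weak-SW-JR says that no group blocks $[\ell]$.

\section{One Argument for Weak-SW-JR and IW-JR}

Algorithm~\ref{alg:greedy} is the algorithm of Aziz and Lee written as a
single loop. We call each pass of the outer loop a \emph{round}. Their
Step~2 consists of rounds $\{1\},\ldots,\{\ell\}$, and their Step~3 is
round $[\ell]$. They elect an eligible candidate of highest support,
while we allow any eligible candidate.

\begin{algorithm}[ht]
\caption{The greedy algorithm of Aziz and Lee.}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $W\leftarrow\emptyset$
\FOR{$J=\{1\},\ldots,\{\ell\},[\ell]$, in this order,}
  \WHILE{some $C_j$ with $j\in J$ has a vacancy and contains a candidate
  $c$ approved by at least $n/k_J$ voters who are unrepresented in $J$}
    \STATE add one such $c$ to $W$
  \ENDWHILE
\ENDFOR
\STATE fill all vacancies arbitrarily and return $W$
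\end{algorithmic}
\end{algorithm}

A candidate chosen in round $J$ is not yet in $W$, since it has a
supporter who is unrepresented in $J$. Each addition therefore fills a
vacancy, and the output is a committee. The loop condition is tested at
most $k+\ell+1\le 2k+1$ times, so the running time is $O(kmn)$.

\begin{proposition}[Aziz and Lee]\label{prop:main}
Every approval-based SCV instance has a committee satisfying both
weak-SW-JR and IW-JR. Algorithm~\ref{alg:greedy} returns one in
polynomial time, however its choices are made.
\end{proposition}

\begin{proof}
For each $j$, give every voter $k_j$ coins of colour $j$. Call a coin a
\emph{$J$-coin} if its colour is in $J$. Whenever round $J$ elects a
candidate, let the voters who approve it pay a total of $n$ $J$-coins,
split in any way.

Every round before round $J$ concerns a subset of $J$ or a set disjoint
from $J$. So at any moment of round $J$, exactly $n$ $J$-coins have been
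spent on each member of $W\cap C_J$, and none on anything else. Hence:
\begin{enumerate}
\item[(i)] the voters together hold $n\,(k_J-|W\cap C_J|)$ $J$-coins,
that is, $n$ for each vacancy in $C_J$;
\item[(ii)] any $n/k_J$ or more voters who are unrepresented in $J$
together hold at least $n$ $J$-coins, since each still has her initial
$k_J$.
\end{enumerate}
By (ii), the next payment can always be made.

Suppose that $X$ blocks $J$ in the final committee, where $J$ is a
singleton or $[\ell]$. Since $W$ only grows, the voters in $X$ are
unrepresented in $J$ when round $J$ ends. At that moment they hold
$J$-coins by (ii), so by (i) some $C_j$ with $j\in J$ has a vacancy. But
$X$ has a common candidate in $C_j$, so the round could not have ended.
\end{proof}

Step~2 in~\cite{AL} is stated without a test for vacancies. This makes
no difference: for $J=\{j\}$, facts (i) and (ii) show that $C_j$ has a
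vacancy whenever one of its candidates has enough support.

The following example shows the coins in use, and why the order of the
rounds matters.

\begin{example}
Let $n=4$, $C_1=\{a_1,\ldots,a_4\}$, $C_2=\{b_1,\ldots,b_4,z\}$ and
$k_1=k_2=2$. Voter $i$ approves $a_i$ and $b_i$, and voters $1$ and $2$
also approve $z$. Round $\{1\}$ elects nobody. In round $\{2\}$, voters
$1$ and $2$ pay for $z$ with their four coins of colour $2$. In round
$\{1,2\}$, voters $3$ and $4$ spend four coins each, say on $a_3$ and
$a_4$. Four coins and one vacancy remain. Had round $\{1,2\}$ come
first, it could have elected $\{a_1,a_2,b_3,b_4\}$, and voters $1$ and
$2$ would then block $J=\{2\}$.
\end{example}

\section{Generalizing the Argument to PJR}

So far the coins have appeared only in the analysis. If the algorithm
itself consults them, larger groups can be guaranteed more
representatives.

\begin{definition}[PJR on $J$]
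Let $\emptyset\ne J\subseteq[\ell]$. A committee $W$ satisfies
\emph{PJR on $J$} if
\[
\Big|W\cap C_J\cap\bigcup_{i\in X}A_i\Big|\ge t
\]
for every integer $t\ge1$ and every group $X$ of at least $tn/k_J$
voters that has at least $\min\{t,k_j\}$ common candidates in $C_j$ for
each $j\in J$.
\end{definition}

The case $t=1$ says that no group blocks $J$. In particular, PJR on
$[\ell]$ implies weak-SW-JR. For $J=\{j\}$, the size condition forces
$t\le k_j$, so the definition is ordinary PJR~\cite{SEL} for the $j$-th
sub-committee. A family of sets is \emph{laminar} if every two of its
members are nested or disjoint. The singletons together with $[\ell]$
form one such family.

\begin{proposition}\label{prop:pjr}
Given an approval-based SCV instance and a laminar family $\mathcal L$
of non-empty subsets of $[\ell]$, a committee satisfying PJR on every
$J\in\mathcal L$ exists and can be computed in polynomial time.
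\end{proposition}

\begin{proof}
Start with $W=\emptyset$, issue coins as before, and run one round for
each $J\in\mathcal L$ in non-decreasing order of size. In round $J$,
while some $C_j$ with $j\in J$ has a vacancy and contains an unelected
candidate whose supporters hold at least $n$ $J$-coins, elect that
candidate and take $n$ $J$-coins from its supporters. Finally, fill all
vacancies arbitrarily. The loop condition is tested at most
$k+|\mathcal L|$ times, each in polynomial time.

By laminarity, every round before round $J$ concerns a subset of $J$ or
a set disjoint from $J$. So during round $J$ it is again true that $n$
$J$-coins have been spent on each member of $W\cap C_J$ and none on
anything else, and (i) holds.

Suppose that $X$ and $t$ witness a failure of PJR on some
$J\in\mathcal L$. When round $J$ ends, the voters in $X$ approve at most
$t-1$ members of $W\cap C_J$ between them. They therefore hold at least
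$k_J|X|-(t-1)n\ge n$ $J$-coins. By (i), some $C_j$ with $j\in J$ has a
vacancy. The common candidates of $X$ elected so far from this $C_j$
number fewer than $k_j$ and fewer than $t$. Thus $X$ has an unelected
common candidate in $C_j$ and can pay for it, so the round could not
have ended.
\end{proof}

\section{Discussion}

IW-JR and weak-SW-JR hold for the same reason. An unrepresented group
has unspent coins, unspent coins imply a vacancy, and a blocking group
has a candidate for that vacancy wherever it lies. The last step is the
only place where agreement in every candidate subset is used.
Table~\ref{tab:summary} collects the guarantees proved above.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Guarantee & Role of the coins & Result\\
\midrule
IW-JR and weak-SW-JR & analysis only & Proposition~\ref{prop:main}\\
PJR on each set of a laminar family & part of the algorithm
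  & Proposition~\ref{prop:pjr}\\
\bottomrule
\end{tabular}
\caption{Guarantees attainable in polynomial time in approval-based SCV.}
\label{tab:summary}
\end{table}

The argument controls what a group spends in total, but not how its
representatives are distributed among its members. It therefore does not
decide whether the analogous versions of extended justified
representation~\cite{ABC} can be satisfied within and across
sub-committees at the same time.

\end{document}
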